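# Beyond relaxation: the spectral filters that can be applied to a black-box proximal denoiser

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several convergent Plug-and-Play (PnP) schemes use a denoiser $D=\mathrm{Id}-\nabla g$ that is the proximal operator of a weakly convex function. After training, the weak convexity constant is tuned by averaging $D$ with the identity. We ask which other proximal denoisers can be built from calls to $D$. We first show that this relaxation is the only transform that is computed exactly with finitely many calls, commutes with translations and keeps the fixed points of $D$. We then allow an error $\varepsilon$, and describe a transform by the spectral filter it applies where $D$ is affine. If the filter maps the complex unit disc holomorphically into an explicit disc, it can be applied to every nonlinear denoiser with $O(\log^2(1/\varepsilon))$ calls, in any dimension. Every other filter needs exponentially many calls in the dimension. This gives the optimal trade-off between weak convexity and regularization strength.

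## 1 Introduction

PnP methods with a proximal denoiser restore an image by looking for a stationary point of

$$\lambda f(x)+\phi(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is a data-fidelity term with $L_f$-Lipschitz gradient. The regularizer $\phi$ is only accessible through a trained denoiser $D=\operatorname{Prox}_\phi$ [3,4].

Hurault, Chambolle, Leclaire and Papadakis [1,2] give an algorithm for (1) that converges when $f$ is convex, $\phi$ is $M$-weakly convex and $\lambda L_fM<1$. To adjust $M$ without retraining, they use the relaxed denoiser

$$D^\gamma=\gamma D+(1-\gamma)\mathrm{Id}, \tag{2}$$

which is again proximal. They suspect that this change of regularizer explains the performance gap that remains in their experiments. This raises a question: *what could be used instead of (2)?*

### 1.1 Proximity-preserving transformations

Convex combinations of proximal operators are proximal [5]. Combettes [6] gives many further transformations with this property, and notes that those involving compositions tend to lose it. The negative results we know concern particular formulas, such as the Douglas–Rachford operator [7] or a family of closed expressions for the proximal operator of a sum [8]. We know of no converse to these constructions that covers arbitrary algorithms.

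### 1.2 Tuning a Plug-and-Play denoiser

A trained denoiser can be tuned by rescaling its argument [9], or by Tweedie scaling [10], which has the form (2). Recent works change the weight of $\phi$ through an inner optimization problem [11,12].

Much more is possible for a *linear* denoiser, since any function can be applied to its eigenvalues. Iterated filtering and twicing are classical examples [13]. Hauptmann, Mukherjee, Schönlieb and Sherry [14] use such spectral filtering to control the regularization strength of linear PnP. We determine which of these filters extend to nonlinear denoisers.

### 1.3 Contributions and outline

In Section 2, we define the response of a transform and the cost of a filter.

In Section 3, Theorem 1 classifies the translation-equivariant transforms that use finitely many calls. Corollary 1 singles out the relaxation (2).

In Section 4, Theorem 2 and Corollary 2 realize every filter that satisfies a holomorphic condition, at a cost independent of $n$. The new regularizer is a mean of a convex function and its conjugate. Such means extend the operator means of [15] and come from [16,17]. Realizing a bounded holomorphic function by a contractive implicit scheme is also a classical idea for Runge–Kutta methods [18]. Here the scheme must in addition return a gradient field.

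In Section 5, Theorem 3 shows that every other filter has exponential cost, and Proposition 3 gives a matching upper bound. Corollary 3 deduces the best trade-off between weak convexity and regularization strength. The proof hides a few directions by a random rotation, as is usual in oracle complexity [19]. Its main step turns the failure of Pick's condition into a nonlinear denoiser. Exponential lower bounds of a related kind are known for local Lipschitz filters on discrete domains [20].

In Section 6, we work out three examples.

## 2 Transforms of a Proximal Denoiser

This section fixes the class of denoisers and the computational model. We write $q=\frac12\|\cdot\|^2$. A function $h$ has *curvature in* $[a,b]$ if $h-aq$ and $bq-h$ are convex. Balls $B(x,R)$ are closed, and $\mathbb D$ is the open complex unit disc.

### 2.1 Proximal Denoiser

Let $\mathcal G_L$ be the set of $L$-Lipschitz gradient fields $G=\nabla g$ on $\mathbb R^n$, and let $\mathcal G=\bigcup_{L<1}\mathcal G_L$. The denoisers $D=\mathrm{Id}-G$ with $G\in\mathcal G$ are those of [1], except that we do not require $g\in\mathcal C^2$. A *call* is one evaluation of $G$.

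For $0\le M<1$, let $\mathcal P_M$ be the set of proximal operators of proper lsc $M$-weakly convex functions. The following facts are standard [1,4].

**Proposition 1 (Proximal denoisers).**

(i) *A map $\tilde D$ belongs to $\mathcal P_M$ if and only if it is the gradient of a function with curvature in $[0,\frac1{1-M}]$. In that case $2(1-M)\tilde D-\mathrm{Id}$ is nonexpansive.*

(ii) *Let $G=\nabla g\in\mathcal G_L$ with $L<1$, and let $\kappa=\frac{1+L}{1-L}$. Then $D=\operatorname{Prox}_\phi$ for $\phi=(q-g)^*-q$. The function $h=2\phi+q$ has curvature in $[1/\kappa,\kappa]$, and*

$$\nabla h(z-G(z))=z+G(z)\qquad\text{for all } z. \tag{3}$$

*Proof.* We have $\operatorname{Prox}_\psi=\nabla(\psi+q)^*$ whenever $\psi+q$ is strongly convex, and conjugation exchanges strong convexity and smoothness. This gives (i). In (ii), $\phi+q$ has curvature in $[\frac1{1+L},\frac1{1-L}]$ and gradient $D^{-1}$, and $h=2(\phi+q)-q$. ∎

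The worst-case weak convexity constant of $\phi$ over $\mathcal G$ is thus $1/2$.

### 2.2 Filters and their cost

A *transform* $T$ maps $G$ to a new denoiser $T[G]$. A *filter* is a continuous function $\omega:E\to\mathbb R$ with $\omega(0)=0$, where $E$ is a relatively closed subset of $(-1,1)$ containing $0$. The choice $E=[0,1)$ corresponds to Wiener filters.

**Definition 1 (Response).** Let $R\ge1$. A transform $T$ on $\mathcal G_L$ has *response $\omega$ at radius $R$, within $\varepsilon$,* if the following holds. Whenever $G\in\mathcal G_L$ equals $H(\cdot-x^*)$ on $B(x^*,R)$, for a symmetric matrix $H$ with spectrum in $E$, we have

$$\|T[G](x)-x+\omega(H)(x-x^*)\|\le\varepsilon\qquad\text{for all }x\in B(x^*,1). \tag{4}$$

For instance, the relaxation (2) has response $\omega(t)=\gamma t$. The condition $\omega(0)=0$ reflects that $x^*$ is only defined up to $\ker H$.

**Definition 2 (Cost).** The cost $N_{\omega,M}(n,L,R,\varepsilon)$ is the least $N$ for which there exist:

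- a transform $T:\mathcal G_L\to\mathcal P_M$ with response $\omega$ at radius $R$, within $\varepsilon$;
- a measurable randomized algorithm that, for every $G\in\mathcal G_L$ and every input $x$, makes at most $N$ calls and returns, with probability at least $9/10$, a point within $\varepsilon\|G(x)\|$ of $T[G](x)$.

Calls may be adaptive and placed anywhere. All other computation is free.

### 2.3 Useful interpolation results

A *jet* is a triple $j=(y,m,p)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$. The jet of $g$ at $y$ is $(y,g(y),\nabla g(y))$. For two jets, set

$$\Lambda(j,j')=m'-m-\tfrac12\langle p+p',y'-y\rangle,$$

$$S_L(j,j')=\tfrac L4\|y'-y\|^2-\tfrac1{4L}\|p'-p\|^2-|\Lambda(j,j')|.$$

For $0<L'<L$ we have

$$S_L(j,j')\ge S_{L'}(j,j')+\tfrac{L-L'}4\|y'-y\|^2. \tag{5}$$

**Lemma 1 (Wells [21], see also [22]).** *The members of an arbitrary family of jets are jets of one function with $L$-Lipschitz gradient if and only if $S_L\ge0$ on all pairs of the family.*

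**Lemma 2 (Pick and Herglotz, see [23]).**

(i) *A real function $\beta$ on $E\subset(-1,1)$ extends to a holomorphic map $\mathbb D\to\overline{\mathbb D}$ if and only if the matrix $\big[\frac{1-\beta(t_i)\beta(t_j)}{1-t_it_j}\big]$ is positive semidefinite for every finite set $\{t_i\}\subset E$.*

(ii) *A holomorphic function $Z$ on $\mathbb D$ has positive real part and satisfies $Z(0)=1$ if and only if $Z(t)=\int\frac{e^{i\vartheta}+t}{e^{i\vartheta}-t}\,d\nu(\vartheta)$ for a probability measure $\nu$.*

## 3 Transforms with finitely many calls

We first consider exact computation. We say that $T$ *commutes with translations* if $T[G(\cdot+a)](x)=T[G](x+a)-a$ for all $G$, $a$ and $x$. This means that $T$ has no preferred origin in $\mathbb R^n$.

**Theorem 1 (Exactly computable transforms).** *Let $n\ge2$, and let $T$ map every $G\in\mathcal G$ to a continuous gradient field. Assume that $T$ commutes with translations. Assume also that a deterministic algorithm computes $T[G](0)$ and halts after finitely many calls for each $G\in\mathcal G$. Then there are vectors $b,a_1,\dots,a_I$ and reals $\gamma_1,\dots,\gamma_I$, independent of $G$, such that*

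$$T[G](x)=x-b-\sum_{i=1}^I\gamma_i\,G(x+a_i). \tag{6}$$

The proof is given in Appendix A. It needs no regularity of the algorithm and no uniform bound on the number of calls. It therefore covers line searches and inner loops with stopping tests.

**Corollary 1 (Uniqueness of the relaxed denoiser).** *If moreover every fixed point of $D$ is a fixed point of $T[G]$, then $T[G]=\gamma D+(1-\gamma)\mathrm{Id}$ for a constant $\gamma$. In particular, for $\tau\in(0,2]\setminus\{1\}$, no deterministic algorithm computes $\operatorname{Prox}_{\tau\phi}$ for all $G\in\mathcal G$ with finitely many calls.*

*Proof.* We may take the $a_i$ distinct. The choice $G=0$ gives $b=0$. If $a_i\ne0$, take $G$ supported near $a_i$ with $G(a_i)\neq0$. Then $0$ is a fixed point of $D$, so $\gamma_i=0$.

The transform $G\mapsto\operatorname{Prox}_{\tau\phi}$ returns continuous gradient fields, commutes with translations and keeps fixed points. It sends $G=t\,\mathrm{Id}$ to $\big(1-\frac{\tau t}{1-(1-\tau)t}\big)\mathrm{Id}$, so it is not a relaxation. ∎

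## 4 Filtered Proximal Denoiser

We now allow convergent inner iterations. Section 4.1 describes a class of filters, and Section 4.2 realizes each of them.

### 4.1 Admissible filters

By Proposition 1, the linear map $\mathrm{Id}-\omega(H)$ belongs to $\mathcal P_M$ exactly when $\omega$ maps the spectrum of $H$ into $[-\frac M{1-M},1]$. For nonlinear denoisers, the relevant condition is the complex version of this one.

**Definition 3 (Admissible filter).** Let $\Delta_M\subset\mathbb C$ be the closed disc with diameter $[-\frac M{1-M},1]$. A filter is *$M$-admissible* if it is the restriction of a holomorphic map $\mathbb D\to\Delta_M$.

For a probability measure $\mu$ on $[0,1]$, set

$$Z_\mu(t)=\int\frac{1-t^2}{1-2(1-2s)t+t^2}\,d\mu(s),\qquad \omega_\mu(t)=1-\frac1{1-M+MZ_\mu(t)}. \tag{7}$$

**Proposition 2 (Representation of admissible filters).** *Each $\omega_\mu$ maps $\mathbb D$ holomorphically into $\Delta_M$. Every $M$-admissible filter is the restriction of some $\omega_\mu$.*

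*Proof.* If $M=0$, then $\omega(0)=0$ lies on the boundary of $\Delta_0$. The maximum principle leaves only $\omega=0=\omega_\mu$.

Let $M>0$. The map $Z\mapsto1-1/(1-M+MZ)$ sends the right half-plane conformally onto the interior of $\Delta_M$, and sends $1$ to $0$. With $\cos\vartheta=1-2s$, the kernel in (7) is the average of the Herglotz kernels at $\pm\vartheta$. This proves the first claim.

Conversely, the extension of an admissible filter takes its values in the interior of $\Delta_M$, by the maximum principle. It thus corresponds to a function $Z$ as in Lemma 2(ii). For $t\in E$, the value $Z(t)$ is real. Taking real parts in the Herglotz formula gives (7). ∎

### 4.2 Filtering algorithm

With $h=2\phi+q$ as in Proposition 1, define

$$h_s=\big((1-s)h^*+s\,h\big)^*,\qquad \phi_\mu=M\Big(\int h_s\,d\mu(s)-q\Big),\qquad D_\mu=\operatorname{Prox}_{\phi_\mu}. \tag{8}$$

No conjugate has to be computed to evaluate $D_\mu(x)$. Starting from $\xi^\pm_0=0$, we iterate, for $s$ in the support of $\mu$,

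$$\begin{cases}r_k(s)=(1-s)\,\xi_k^+(s)+s\,\xi_k^-(s)\\[2pt] y_k=x-2M\int r_k\,d\mu\\[2pt] \xi^\pm_{k+1}(s)=\pm\, G\big(y_k+2r_k(s)-\xi_k^\pm(s)\big).\end{cases} \tag{9}$$

If $\mu$ consists of $J$ atoms, one iteration makes at most $2J$ calls, which can run in parallel.

**Theorem 2 (Filtered proximal denoiser).** *Let $G\in\mathcal G_L$ with $L<1$, let $0\le M<1$, and let $\mu$ be a probability measure on $[0,1]$. Then:*

(i) *$\phi_\mu$ is $\frac{2ML}{1+L}$-weakly convex, so $D_\mu\in\mathcal P_M$.*

(ii) *The iterates (9) satisfy $\|y_k-D_\mu(x)\|\le\frac{2ML^k}{1-L}\|G(x)\|$. In particular, $D_\mu$ keeps the fixed points of $D$.*

(iii) *The transform $G\mapsto D_\mu$ has response $\omega_\mu$ at radius $\kappa^3$, with $\varepsilon=0$.*

*Proof.* (i) Conjugation and averaging preserve the class of functions with curvature in $[1/\kappa,\kappa]$. Hence $\phi_\mu$ is weakly convex with constant $M(1-1/\kappa)=\frac{2ML}{1+L}$.

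(ii) Consider the Hilbert space of pairs $\xi=(\xi^+,\xi^-)$ with

$$\|\xi\|^2=\int\big((1-s)\|\xi^+(s)\|^2+s\|\xi^-(s)\|^2\big)\,d\mu(s).$$

Write $r=(1-s)\xi^++s\xi^-$. The maps $P\xi=(r,r)$ and $\bar P\xi=(\int r\,d\mu,\int r\,d\mu)$ are orthogonal projectors with nested ranges. The self-adjoint operator $K=2P-\mathrm{Id}-2M\bar P$ therefore has spectrum in $\{-1,1,1-2M\}$, and $\|K\|\le1$.

Scheme (9) reads $\xi_{k+1}^\pm=\pm G(x+(K\xi_k)^\pm)$. It is an $L$-contraction, and $\|\xi_1-\xi_0\|=\|G(x)\|$. Let $\xi$ be its fixed point, with associated $r$ and $y$. Then

$$\|y_k-y\|\le2M\|\xi_k-\xi\|\le\frac{2ML^k}{1-L}\|G(x)\|.$$

It remains to identify $y$. Set $v(s)=y+2r(s)$ and $z^\pm=v-\xi^\pm$, so that $v=z^\pm\pm G(z^\pm)$. Components of zero weight play no role. Relation (3) gives

$$\nabla h^*(v)=v-2\xi^+,\qquad\nabla h(v)=v-2\xi^-.$$

Thus $(1-s)\nabla h^*(v)+s\nabla h(v)=v-2r=y$, that is, $v(s)=\nabla h_s(y)$. Integrating, we obtain

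$$\nabla\phi_\mu(y)=M\int(v-y)\,d\mu=2M\int r\,d\mu=x-y.$$

Hence $y=D_\mu(x)$.

(iii) Scheme (9) commutes with translations, so we may take $x^*=0$. Assume first that $G=H$ on all of $\mathbb R^n$. On an eigenvector of $H$ with eigenvalue $t$, the Hessian of $h$ is $\zeta=\frac{1+t}{1-t}$. That of $h_s$ is $((1-s)/\zeta+s\zeta)^{-1}$, which is the kernel in (7). Therefore $D_\mu=\mathrm{Id}-\omega_\mu(H)$.

In this linear case we have $\|y\|\le\kappa\|x\|$, $\|v\|\le\kappa\|y\|$ and $\|z^\pm\|\le\kappa\|v\|$. For $\|x\|\le1$, the fixed-point equation thus only involves values of $G$ in $B(0,\kappa^3)$. Any $G\in\mathcal G_L$ equal to $H$ on this ball has the same fixed point, by uniqueness. ∎

**Corollary 2 (Cost of admissible filters).** *If $\omega$ is $M$-admissible, then for all $n$, $0<L<1$, $R\ge\kappa^3$ and $0<\varepsilon<1$,*

$$N_{\omega,M}(n,L,R,\varepsilon)\le2\left\lceil\frac{\log((1-M)\varepsilon)}{2\log L}\right\rceil\left\lceil\frac{\log((1-L)\varepsilon/2)}{\log L}\right\rceil.$$

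*Proof.* Write $\omega=\omega_\mu$ on $E$. Gauss quadrature gives a probability measure $\mu_J$ with at most $J$ atoms and the same moments as $\mu$ up to degree $2J-1$. The $i$-th Taylor coefficient of the kernel in (7) is a polynomial of degree at most $i$ in $s$. So $\omega_\mu-\omega_{\mu_J}$ vanishes to order $2J$ at $0$.

This difference is bounded on $\mathbb D$ by the diameter $\frac1{1-M}$ of $\Delta_M$. By the Schwarz lemma, its modulus is at most $L^{2J}/(1-M)$ on $[-L,L]$. We apply Theorem 2 to $\mu_J$, taking for $J$ and $k$ the two ceilings in the statement. ∎

## 5 Non-admissible filters

We now show that Section 4 covers every filter of subexponential cost, and then apply this to the control of weak convexity.

### 5.1 Exponential cost

**Theorem 3 (Lower bound).** *Let $0\le M<1$, and let $\omega$ be a filter that is not $M$-admissible. There exist $L<1$, $\varepsilon>0$ and $C>0$, depending only on $\omega$ and $M$, such that*

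$$N_{\omega,M}(n,L,R,\varepsilon)\ge\frac1C\exp\Big(\frac n{CR^2}\Big)\qquad\text{for all }R\ge1\text{ and }n\ge C.$$

The proof is given in Appendix B. Of the condition $T[G]\in\mathcal P_M$, it only uses that $2(1-M)T[G]-\mathrm{Id}$ is nonexpansive. Giving up the gradient structure of the output therefore brings no new filter. The proof also applies if a call returns the whole germ of $g$ at the query point, so access to $g$ and to its derivatives does not help.

The next result, proved in Appendix C, shows that the obstruction is computational. For $M>0$, every filter that works for linear denoisers does extend to nonlinear ones.

**Proposition 3 (Upper bound for arbitrary filters).** *Let $0<M<1$. There are constants $R_M$ and $C_M$ such that every filter with values in $[-\frac M{1-M},1]$ satisfies $N_{\omega,M}(n,L,R,0)\le C_M^n$, for all $n$, $L<1$ and $R\ge R_M$.*

For such filters and a large fixed $R$, there are thus two cases. Either the cost is $O(\log^2(1/\varepsilon))$ uniformly in $n$, or it is $e^{\Theta(n)}$ for some fixed $L$ and $\varepsilon$.

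### 5.2 Control of the weak convexity constant

An eigenvalue $t\in(0,1)$ of $H$ corresponds to a curvature $c=\frac t{1-t}$ of the regularizer $\phi$. A transform with response $\omega$ replaces it by $\tilde c=\frac{\omega(t)}{1-\omega(t)}$.

**Corollary 3 (Optimal trade-off).** *Let $0\le M<1$. A filter with $\tilde c>2Mc$ for even one $c>0$ has the exponential cost of Theorem 3. Equality $\tilde c=2Mc$ holds for all $c$ when $\mu=\delta_0$, that is, for $\phi_\mu=2M\phi$.*

*Proof.* For an admissible filter, (7) gives $\tilde c=M(Z_\mu(t)-1)$. For $t>0$, the kernel in (7) is largest at $s=0$, where it equals $1+2c$. ∎

At subexponential cost, dividing the worst-case weak convexity constant by some factor thus divides every positive curvature by at least that factor. In particular, a convex output ($M=0$) forces $\omega=0$, by Proposition 2.

The relaxation (2) with $0<\gamma<1$ does not reach this bound. Its worst-case constant is $M=\frac\gamma{1+\gamma}<\frac12$, and

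$$\frac{\tilde c}{2Mc}=\frac1{2\big(1-M+(1-2M)c\big)}<1.$$

This ratio tends to $0$ as $c\to\infty$. The loss is largest in the directions where $D$ removes the most noise.

## 6 Examples

**Keeping Wiener filters unchanged.** One may want to reduce $M$ without modifying the denoiser where its regularizer is a convex quadratic. This is the filter $\omega(t)=t$ on $[0,1)$. Its only holomorphic extension is the identity, and $\mathbb D\subset\Delta_M$ exactly when $M\ge1/2$. For every $0<M<1/2$, the cost is therefore $e^{\Theta(n)}$.

**Twicing.** For a linear denoiser, twicing replaces $D$ by $2D-D^2$ [13]. This is the filter $\omega(t)=t^2$, which equals $\omega_\mu$ for $M=1/2$ and $\mu=\frac12(\delta_0+\delta_1)$. The fixed-point equations of (9) reduce to

$$u=\tfrac12\big(G(x+u)+G(x-u)\big),\qquad D_\mu(x)=x-\tfrac12\big(G(x+u)-G(x-u)\big).$$

The regularizer is $\phi_\mu=\frac14(h+h^*-2q)$. By the Fenchel–Young inequality, it is nonnegative and vanishes exactly at the fixed points of $D$. It is also $\frac12$-weakly convex, so it satisfies the hypotheses on the regularizer in the $\alpha$PGD convergence theorem of [1].

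**Denoising twice.** Replacing $D$ by $D^2$ is the filter $\omega(t)=1-(1-t)^2$ on $[0,1)$. It maps Wiener filters to Wiener filters. However, at $t=0.6+0.6i\in\mathbb D$ we have $\operatorname{Re}\omega(t)=1.2$, so $\omega$ is not admissible for any $M$. A proximal version of $D\circ D$ costs $e^{\Theta(n)}$ calls for every $0<M<1$.

## 7 Conclusion

Among transforms that commute with translations and keep fixed points, relaxation is the only exact way to build a proximal denoiser from finitely many calls to another. With inner iterations, the filters available at subexponential cost are exactly the holomorphic maps $\mathbb D\to\Delta_M$ that fix $0$. Formula (8) gives a regularizer for each of them.

These are worst-case statements about black-box denoisers. They do not restrict methods that retrain the network or use its weights. The effect of the filtered denoisers on restoration quality remains to be measured.

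## A Proof of Theorem 1 (Exactly computable transforms)

Set $\mathcal F(G)=-T[G](0)$. For every $G\in\mathcal G$, the map

$$x\mapsto\mathcal F(G(\cdot+x))=x-T[G](x) \tag{10}$$

is a continuous gradient field.

Fix $L\in(0,1)$, and let $\mathcal C$ be the set of gradient fields with Lipschitz constant strictly less than $L$. This set is convex and invariant under translations. If $G\in\mathcal C$ and $\varphi\in\mathcal C_c^\infty$, then $G+\epsilon\nabla\varphi\in\mathcal C$ for small $\epsilon$.

We may assume that the algorithm never repeats a query. A *history* is an initial segment $\mathfrak h=((a_1,p_1),\dots,(a_l,p_l))$ of the queries and answers of a run on some $G\in\mathcal C$. Let $\mathcal C_{\mathfrak h}$ be the set of $G\in\mathcal C$ with $G(a_i)=p_i$ for all $i$.

We call $\mathfrak h$ *affine* if there are a vector $b$ and a finitely supported real measure $\nu$, with no atom at the $a_i$, such that

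$$\mathcal F(G)=b+\int G\,d\nu\qquad\text{for all }G\in\mathcal C_{\mathfrak h}.$$

Histories at which the algorithm halts are affine. Steps 1–3 show that any other history is affine as soon as all its one-step extensions are.

Let $\mathfrak h$ be such a history, and let $a$ be the next query. The set $\mathcal O=\{G(a):G\in\mathcal C_{\mathfrak h}\}$ is open and convex. Each answer $p\in\mathcal O$ comes with a pair $(b_p,\nu_p)$, where $\nu_p$ is supported in $\Omega=\mathbb R^n\setminus\{a_1,\dots,a_l,a\}$.

**Step 1: a test denoiser.** Fix $p\in\mathcal O$ and an orthonormal basis $(e_i)$. Set $p(s)=p+\frac L2se_1$. We claim that some $G\in\mathcal C$ satisfies, for all small $x$,

$$G(a_i+x)=p_i\quad(1\le i\le l),\qquad G(a+x)=p(x_1). \tag{11}$$

Take $\nabla g_0\in\mathcal C_{\mathfrak h}$ with value $p$ at $a$. Choose $L'<L$ larger than both $L/2$ and the Lipschitz constant of $\nabla g_0$. By Lemma 1 and (5), $S_{L'}>0$ on pairs of jets of $g_0$ at distinct points.

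On a small ball around each $a_i$, prescribe the jets of the tangent affine function of $g_0$. Around $a$, prescribe those of the tangent affine function plus $\frac L4\langle\cdot-a,e_1\rangle^2$. Pairs from the same ball satisfy $S_{L'}\ge0$ by Lemma 1, and pairs from different balls satisfy it by continuity. Lemma 1 then provides $G$.

**Step 2: $\nu_p$ does not depend on $p$.** Fix a compact set $K\subset\Omega$. Choose $\delta>0$ such that, for $\|x\|<\delta$, (11) holds and the points $a_i+x$ and $a+x$ avoid $K$. For smooth $\varphi$ supported in $K$ and small $\epsilon$, we then have

$$\mathcal F\big((G+\epsilon\nabla\varphi)(\cdot+x)\big)=b_{p(x_1)}+\int(G+\epsilon\nabla\varphi)(z+x)\,d\nu_{p(x_1)}(z). \tag{12}$$

Subtracting the case $\epsilon=0$ and using (10), we find that

$$W^\varphi(x)=\int\nabla\varphi(z+x)\,d\nu_{p(x_1)}(z)$$

is a continuous gradient field on $\{\|x\|<\delta\}$.

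The measure does not depend on $x_2$. The first component $W_1^\varphi$ therefore has the partial derivative $\partial_2W_1^\varphi=W_2^{\partial_1\varphi}$, which is continuous. Since $W^\varphi$ is a gradient, $\partial_1W_2^\varphi=W_2^{\partial_1\varphi}$ in the sense of distributions. Both functions involved are continuous, so this holds pointwise.

The distributions $u_s(\varphi)=W_2^\varphi(se_1)$ thus satisfy

$$\tfrac d{ds}u_s(\varphi)=u_s(\partial_1\varphi).$$

By the Banach–Steinhaus theorem on the Fréchet space of smooth functions supported in $K$, the $u_s$ are equicontinuous for $s$ in compact sets. The product rule therefore applies. For $\varphi$ supported in the interior of $K$ and small $s$, it gives $\frac d{ds}u_s(\varphi(\cdot-se_1))=0$. In other words, $\int\partial_2\varphi\,d\nu_{p(s)}$ is constant near $s=0$.

Now let $p\ne p'$ be in $\mathcal O$, and take $e_1$ parallel to $p'-p$. Applying the above at every point of the segment $[p,p']$ gives

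$$\int\partial_2\varphi\,d(\nu_p-\nu_{p'})=0\qquad\text{for all }\varphi\in\mathcal C_c^\infty(\Omega).$$

The values of $\partial_2\varphi$ at finitely many points of $\Omega$ are arbitrary. Hence $\nu_p=\nu_{p'}=:\nu$.

**Step 3: $b_p$ is affine in $p$.** By (12) with $\epsilon=0$, the map $x\mapsto b_{p(x_1)}$ is a continuous gradient field near $0$. It only depends on $x_1$, so its components orthogonal to $e_1$ are constant. Along segments of $\mathcal O$, this gives

$$b_{p'}-b_p=\gamma(p,p')\,(p'-p)$$

for scalars $\gamma(p,p')$. Summing around a nondegenerate triangle shows that its three scalars are equal. Since $n\ge2$ and $\mathcal O$ is open, any two segments are linked by a chain of such triangles. So $\gamma$ is constant and $b_p=b+\gamma p$. The history $\mathfrak h$ is therefore affine, with measure $\nu+\gamma\delta_a$.

**Step 4: conclusion.** Suppose that the empty history is not affine. By the above, there is an infinite increasing chain of non-affine histories. The fields realizing them are $L$-Lipschitz and share their value at the first query. By the Arzelà–Ascoli theorem, some $G\in\mathcal G_L$ realizes the whole chain. The algorithm does not halt on this $G$, which is a contradiction.

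Hence $\mathcal F(G)=b+\int G\,d\nu$ on $\mathcal C$. The pair $(b,\nu)$ is determined by the values $\mathcal F(\epsilon\nabla\varphi)$ for small $\epsilon$, so it does not depend on $L$. With (10), this proves (6). ∎

## B Proof of Theorem 3 (Lower bound)

We glue two slightly displaced copies of one locally affine denoiser. An algorithm started on either copy is unlikely to see the other. Its two outputs then contradict Proposition 1(i). All constants below depend only on $\omega$ and $M$.

**Step 1: failure of Pick's condition.** Set $\beta=2(1-M)(1-\omega)-1$. This affine change maps $\Delta_M$ onto $\overline{\mathbb D}$. By Lemma 2(i), there are distinct points $t_0=0,t_1,\dots,t_k$ of $E$ whose Pick matrix is not positive semidefinite. We have $k\ge1$, because $|\beta(0)|\le1$.

Write $\beta_i=\beta(t_i)$. By continuity, there are nonzero reals $c_i$ and a number $\rho_0\in(\frac12,1)$ with $\rho_0>\max|t_i|$ such that

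$$\sum_{i,j}c_ic_j\frac{1-\beta_i\beta_j}{\rho_0^2-t_it_j}<0.$$

The matrix $[c_ic_j/(\rho_0^2-t_it_j)]$ is positive definite, as one sees by expanding in powers of $t_it_j$ and using the Vandermonde determinant. It is thus the Gram matrix of a basis $v_0,\dots,v_k$ of $\mathbb R^{k+1}$. We get

$$\sigma:=\Big\|\sum_i\beta_iv_i\Big\|-\Big\|\sum_iv_i\Big\|>0. \tag{13}$$

For all reals $\alpha_i$, we also have

$$\rho_0^2\Big\|\sum_i\alpha_iv_i\Big\|^2-\Big\|\sum_it_i\alpha_iv_i\Big\|^2=\Big(\sum_ic_i\alpha_i\Big)^2\ge0.$$

For $u\in\mathbb R^k$, set $Vu=\sqrt k\sum_{i\ge1}u_iv_i$, and let $H=\operatorname{diag}(t_1,\dots,t_k)$. After scaling the $c_i$, we may assume $\|V\|\le1$ and $\|v_0\|\le1$. With $d_0=\operatorname{dist}(v_0,\operatorname{Im}V)>0$, we have

$$\|VHu\|\le\rho_0\|Vu+v_0\|,\qquad\|Vu+v_0\|\ge d_0. \tag{14}$$

**Step 2: a reference potential.** Let $n\ge2k+1$, and write $y=(u,r,w)\in\mathbb R^k\times\mathbb R^{n-2k-1}\times\mathbb R^{k+1}$. Choose $\delta>0$ with $\rho:=\rho_0+\delta(3+1/d_0)<1$.

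Take a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|,|\chi''|\le\delta$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\log\Gamma,\infty)$ for some $\Gamma>1$. Define

$$g_0(y)=\tfrac12\,\bar\chi(y)\,\langle Hu,u\rangle,\qquad\bar\chi(y)=\chi\big(\log(\|y\|/R)\big).$$

This function is quadratic on $B(0,R)$ and vanishes outside $B(0,\Gamma R)$. It is invariant under orthogonal transformations of $(r,w)$.

We have $\|\nabla\bar\chi\|\le\delta/\|y\|$ and $\|\nabla^2\bar\chi\|\le2\delta/\|y\|^2$. Hence $\|\nabla^2g_0\|\le\rho_0+3\delta\le\rho$. Moreover, $\nabla_ug_0=\bar\chi Hu+eu$ for a scalar $e$ with $|e|\le\delta$. Since $\|Vu\|\le(1+1/d_0)\|Vu+v_0\|$, (14) gives

$$\|V\nabla_ug_0(y)\|\le\rho\|Vu+v_0\|. \tag{15}$$

Let $Y=\{w=0\}$, and extend $V$ to $Y$ by $V(u,r)=Vu$. Note that $\nabla g_0(Y)\subset Y$.

**Step 3: two compatible copies.** Fix $\rho<L'<L<1$. Set $\theta=(L'-\rho)/9$ and $A=(\mathrm{Id}-\theta^2V^TV)^{1/2}$ on $Y$. The maps

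$$y\mapsto\big(Ay,\ \pm\theta(Vy+v_0)\big)$$

are isometries from $Y$ into $Y\times\mathbb R^{k+1}=\mathbb R^n$. We extend them to affine isometries $\Phi_\pm$ of $\mathbb R^n$, which satisfy $\|\Phi_\pm(0)\|\le1$. Let $g_\pm=g_0\circ\Phi_\pm^{-1}$, and let $j_\pm(y)$ be the jet of $g_\pm$ at $\Phi_\pm y$.

Take $y,y'\in Y$, with $p=\nabla g_0(y)$ and $p'=\nabla g_0(y')$. Set

$$d=\|y'-y\|,\qquad a=V(y+y')+2v_0,\qquad b=V(p+p').$$

By (14), $\|a\|\ge2d_0$. Both $\|Vy+v_0\|$ and $\|Vy'+v_0\|$ are at most $(\|a\|+d)/2$, so (15) gives $\|b\|\le\rho\|a\|+d$.

Between $j_-(y)$ and $j_+(y')$, the points differ by $(A(y'-y),\theta a)$ and the gradients differ by $(A(p'-p),\theta b)$. The gradients sum to $(A(p+p'),\theta V(p'-p))$. Let $\Lambda_0$ be the value of $\Lambda$ on the jets of $g_0$ at $y$ and $y'$. Then

$$\Lambda(j_-(y),j_+(y'))=\Lambda_0+\tfrac{\theta^2}2\big(\langle b,V(y'-y)\rangle-\langle V(p'-p),a\rangle\big).$$

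The last term has modulus at most $\theta^2(\|a\|d+d^2/2)$. Therefore

$$\begin{aligned}S_{L'}(j_-(y),j_+(y'))\ge{}&\tfrac{L'}4\big((1-\theta^2)d^2+\theta^2\|a\|^2\big)-\tfrac1{4L'}\big(\|p'-p\|^2+\theta^2(\rho\|a\|+d)^2\big)\\&-|\Lambda_0|-\theta^2\big(\|a\|d+d^2/2\big)\\ \ge{}&\tfrac{L'-\rho}4\big(d^2+\theta^2\|a\|^2\big)-\tfrac32\theta^2\big(\|a\|d+d^2\big)\\ \ge{}&\tfrac{L'-\rho-9\theta}4\big(d^2+\theta^2\|a\|^2\big)=0.\end{aligned}$$

The second inequality uses Lemma 1 and (5) for $g_0$, together with $L'>1/2$. The third uses $2\theta\|a\|d\le d^2+\theta^2\|a\|^2$.

Let $\ell\ge2\theta d_0$ be the distance between $\Phi_-y$ and $\Phi_+y'$. Since $S_{L'}\ge0$, the two gradients differ by at most $\ell$. By (5),

$$S_L(j_-(y),j_+(y'))\ge\tfrac{L-L'}4\ell^2. \tag{16}$$

**Step 4: gluing.** Any three jets satisfy

$$\Lambda(j_1,j_3)=\Lambda(j_1,j_2)+\Lambda(j_2,j_3)+\tfrac12\langle p_2-p_1,y_3-y_2\rangle-\tfrac12\langle p_3-p_2,y_2-y_1\rangle.$$

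Two jets of $g_+$, or two jets of $g_-$, at distance at most $\eta$ satisfy $|\Lambda|\le\eta^2/4$, and their gradients differ by at most $\eta$. Moving $y$ and $y'$ by at most $\eta$ in $\mathbb R^n$ thus changes the left side of (16) by at most an absolute constant times $\eta\ell+\eta^2$.

Since $\ell\ge2\theta d_0$, there is $\eta>0$, independent of $n$ and $R$, such that $S_L(j_-(y),j_+(y'))\ge0$ for all $y,y'$ in the slab $\{\|w\|<\eta\}$. Consider the open set

$$\Sigma=\{\|w\|<\eta\}\cup\{\|y\|>\Gamma R+2\}.$$

If $\|y\|>\Gamma R+2$, both $g_+$ and $g_-$ vanish near $\Phi_\pm y$, so $j_\pm(y)$ is a jet of both functions. Hence $S_L\ge0$ on all pairs from $j_+(\Sigma)\cup j_-(\Sigma)$. Lemma 1 gives a function $g$ with $\nabla g\in\mathcal G_L$ and

$$g=g_+\ \text{ on }\Phi_+(\Sigma),\qquad g=g_-\ \text{ on }\Phi_-(\Sigma). \tag{17}$$

**Step 5: hiding the second copy.** Set $\varepsilon=\theta\sigma/7$. Consider a transform $T$ and an algorithm with $N$ calls as in Definition 2. Let $u_0=(1,\dots,1)/\sqrt k$ and $x_0=(u_0,0,0)$.

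For an affine isometry $U$, write $G_U=\nabla(g_0\circ U^{-1})$. Let $\pi(U)$ be the probability that the algorithm, run on $G_U$ at the input $Ux_0$, makes a call outside $U(\Sigma)$.

Draw $Uy=Oy+z$, with $O$ Haar-distributed in $O(n)$ and $z\sim\mathcal N(0,100^2\,\mathrm{Id})$ independent. Let $Q$ be an independent Haar-distributed orthogonal map of the variables $(r,w)$. Then $UQ$ has the law of $U$. Also $G_{UQ}=G_U$ and $UQx_0=Ux_0$, so the query points are independent of $Q$.

A coordinate of a uniform point on the unit sphere of $\mathbb R^{n-k}$ has modulus at least $\tau$ with probability at most $2e^{-(n-k)\tau^2/2}$. A union bound over the calls and over the $k+1$ coordinates of $w$ gives

$$\mathbb E\,\pi(U)=\mathbb E\,\pi(UQ)\le N\pi_0,\qquad\pi_0=2(k+1)\exp\Big(-\frac{(n-k)\eta^2}{2(k+1)(\Gamma R+2)^2}\Big).$$

Suppose that $N\pi_0\le1/10$. The linear part of $U\Phi_\pm$ is Haar-distributed. Given $O$, its translation part is $z$ shifted by a vector of norm at most $1$. So the law of $U\Phi_\pm$ is within $1/100$ of that of $U$ in total variation. We can therefore fix $U$ with

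$$\pi(U\Phi_+)+\pi(U\Phi_-)\le0.22.$$

**Step 6: contradiction.** Let $G=\nabla(g\circ U^{-1})$ and $x_\pm=U\Phi_\pm x_0$. Fix a sign. Run the algorithm at $x_\pm$ on $G$ and on $G_{U\Phi_\pm}$, with the same random seed. By (17), the two runs coincide with probability at least $0.78$. Each is accurate with probability at least $0.9$. These three events therefore occur together for some seed.

Both fields have norm $\|Hu_0\|\le1$ at $x_\pm$. Hence $T[G](x_\pm)$ and $T[G_{U\Phi_\pm}](x_\pm)$ differ by at most $2\varepsilon$. Condition (4) for $G_{U\Phi_\pm}$ then gives

$$\|T[G](x_\pm)-U\Phi_\pm\tilde x_0\|\le3\varepsilon,\qquad\tilde x_0=(u_0-\omega(H)u_0,0,0).$$

Using $\omega(t_0)=0$, we compute

$$\Phi_+x_0-\Phi_-x_0=\Big(0,\,2\theta\sum_{i\ge0}v_i\Big),\qquad\Phi_+\tilde x_0-\Phi_-\tilde x_0=\Big(0,\,2\theta\sum_{i\ge0}(1-\omega(t_i))v_i\Big).$$

Since $2(1-M)T[G]-\mathrm{Id}$ is nonexpansive, it follows that

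$$2\theta\Big\|\sum_i\beta_iv_i\Big\|-12\varepsilon\le2\theta\Big\|\sum_iv_i\Big\|.$$

By (13), this means $\varepsilon\ge\theta\sigma/6$, a contradiction. Hence $N>1/(10\pi_0)$, which gives the claimed bound. ∎

## C Proof of Proposition 3 (Upper bound for arbitrary filters)

We detect the affine regions of $G$ on a fixed net, and then use a local version of the convex-envelope formula of [22]. Set $a=\frac M{1-M}>0$.

Let $X_0$ be a maximal $1$-separated subset of $\mathbb R^n$, and let $X=X_0+\{0,e_1,\dots,e_n\}$. Every ball of radius $2$ contains $n+1$ affinely independent points of $X$. By a volume comparison, a ball of radius $\varrho$ contains at most $(n+1)(2\varrho+3)^n$ points of $X$.

A *patch* is a pair $(x^*,H)$, with $H$ symmetric and with spectrum in $E$, such that $G=H(\cdot-x^*)$ on $X\cap B(x^*,R_M)$. The radius $R_M$ is chosen below. To a patch we attach the quadratic

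$$Q(x)=\tfrac12\langle\omega(H)(x-x^*),x-x^*\rangle,$$

which has curvature in $[-a,1]$. For $y\in B(x^*,1)$, let $\ell_y$ be the tangent affine function of $Q$ at $y$. Then

$$\ell_y-aq(\cdot-y)\le Q\le\ell_y+q(\cdot-y).$$

We call the two outer functions a *lower* and an *upper paraboloid* of the patch.

Both $|Q(y)|$ and $\|\nabla Q(y)\|$ are at most $\max(a,1)$. So there are constants $K$ and $r$, depending only on $M$, such that:

- upper paraboloids are at least $-K$ everywhere, and at least $K$ outside $B(x^*,r)$;
- lower paraboloids are at most $K$ everywhere, and at most $-K$ outside $B(x^*,r)$.

Take $R_M=2r+2$. Then every upper paraboloid dominates every lower paraboloid, even one from another patch. If the two centres are more than $2r$ apart, this follows from the bounds above. Otherwise, the two affine maps agree at $n+1$ affinely independent points. The matrices are then equal, and the centres differ by an element of $\ker H\subset\ker\omega(H)$. The two patches thus have the same $Q$.

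Let $\psi$ be the pointwise infimum of the constant $K$ and of all upper paraboloids, so that $|\psi|\le K$. Define

$$\tilde g=(\psi+aq)^{**}-aq,\qquad T[G]=\mathrm{Id}-\nabla\tilde g.$$

The function $(\psi+aq)^*$ is a supremum of $\frac1{1+a}$-strongly convex functions, and it is finite. Hence $\tilde g$ has curvature in $[-a,1]$, and $T[G]\in\mathcal P_M$ by Proposition 1(i).

Adding $aq$ to a lower paraboloid gives an affine minorant of $\psi+aq$. So $\tilde g$ lies between every lower and every upper paraboloid. It follows that $\nabla\tilde g=\nabla Q$ on $B(x^*,1)$ for every patch. This proves (4) with $\varepsilon=0$, for all $R\ge R_M$.

It remains to count the calls. We have

$$\tilde g(x)=\sup_v\inf_w\big[\psi(w)+aq(w-v)-aq(x-v)\big].$$

Since $|\psi|\le K$, we may restrict to $\|w-v\|\le2\sqrt{K/a}$ and $\|x-v\|\le2\sqrt{K/a}$. The value $\psi(w)$ only involves patches centred in $B(w,r)$. Therefore $\nabla\tilde g(x)$ is a function of $x$ and of the values of $G$ on

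$$X\cap B\big(x,\ 1+4\sqrt{K/a}+r+R_M\big).$$

This function is measurable, because $\omega$ is continuous and $E$ is $\sigma$-compact. The set above has at most $C_M^n$ points. ∎
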